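# The Ordinal Cost of the Subformula Property for Until-free LTL with Infinite Assumption Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of adding the subformula property to the cut-elimination and normalization theorems of Kamide and Negri for classical until-free propositional linear-time temporal logic is investigated. Derivations may have infinitely many assumptions and are measured by their depth, the ordinal nesting of infinitary rules. Cut-free and normal derivations in their systems are obtained with no increase in depth. A derivation of depth $\eta$ is shown to have a counterpart with the subformula property of depth less than $\omega^{\omega^{\eta+1}}$, however complex its cut formulas are. This bound is proved optimal for every infinite countable $\eta$. The same upper and lower bounds are established for cut elimination in Kawai's propositional calculus with infinite sequents.

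## 1 Introduction

The until-free fragment of linear-time temporal logic (LTL) can be formalized by giving the operators G and F rules with infinitely many premises. Kawai introduced a sequent calculus $\mathrm{LT}_\omega$ of this kind and proved cut elimination [9]. Baratella and Masini proved cut elimination syntactically for a related calculus, also treating infinite sets of extralogical axioms [1]. Kamide gave a proof by embedding [6].

Kamide and Negri [7, 8] introduced a single-succedent calculus $\mathrm{SLT}_\omega$ and a natural deduction system $\mathrm{NLT}_\omega$, with cut-elimination and normalization theorems. Their framework rests on a temporal form of von Plato's rule of excluded middle [11],

$$\frac{\mathrm X^i\neg\alpha,\Gamma\Rightarrow\gamma\qquad \mathrm X^i\alpha,\Gamma\Rightarrow\gamma}{\Gamma\Rightarrow\gamma}\ (\text{ex-middle}),$$

and on its natural deduction counterpart (EXM). Since $\alpha$ is arbitrary, cut-free and normal derivations need not have the subformula property. We ask how much a derivation must grow when this property is required. A derivation in $\mathrm{NLT}_\omega$ can have infinitely many open assumptions, so we also allow infinite sequents.

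The general method of Schütte and Tait [13, 14] pays one ordinal exponential for each unit of cut rank. For height $\eta$ and cuts of unbounded finite rank it gives the bound $\varepsilon_\eta$, and in arithmetic no fixed number of exponentials suffices. Cut elimination with infinite sequents has been studied for infinitary logic by Tesi [15]. For finite LTL sequents, Brünnler and Steiner bounded the number of premises needed in the infinitary rule [2]. To our knowledge, neither a bound by a fixed number of exponentials nor a transfinite lower bound was known for LTL with arbitrary assumptions.

In this study, we show that exactly two exponentials are needed. Derivations are measured by their depth, which counts only infinitary inferences.

- If $\gamma$ is derivable from $\Gamma$ with depth $\eta$ in any of the three systems, then it is derivable in each of them, with the subformula property, with depth less than $\omega^{\omega^{\eta+1}}$ (Theorem 3.7).
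- For every infinite countable $\eta$ and every $\rho<\omega^{\omega^{\eta+1}}$, some consequence of an infinite set $\Gamma$ has a normal derivation of depth at most $\eta$, but needs depth at least $\rho$ with the subformula property (Theorem 4.3). Only one member of $\Gamma$ contains G or F.

For finite $\Gamma$, finite depth suffices in $\mathrm{NLT}_\omega$ (Proposition 5.1). The transfinite lower bound therefore requires infinite assumption sets.

The upper bound removes a temporal operator from a cut formula by distinguishing whether its argument holds infinitely often. This distinction is familiar from translations of LTL into automata [4]. We measure its cost by a topological rank of the kind described in [10], and find that it is one ordinal multiplication. The lower bound adapts the idea of Gentzen's derivations of transfinite induction [5] to formulas $\mathrm{GF}r$. The use of excluded middle as a form of cut is well known; see [3].

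## 2 Sequent calculi and natural deduction

Formulas are built from countably many variables by $\to,\neg,\land,\lor,\mathrm G,\mathrm F,\mathrm X$. An *atom* is a formula $\mathrm X^ip$ with $p$ a variable. The letters $\alpha,\beta,\gamma,\varphi$ denote formulas, and $\xi,\eta,\zeta,\kappa,\lambda,\mu,\rho$ denote ordinals. Derivations are well-founded trees.

We identify a possibly infinite sequent $\Gamma\Rightarrow\Delta$ with the set of *signed formulas* $+\alpha$ for $\alpha\in\Gamma$ and $-\alpha$ for $\alpha\in\Delta$.

**Definition 2.1 ($\mathrm{LT}_\omega$ and $\mathrm{SLT}_\omega$).** The initial sequents of $\mathrm{LT}_\omega$ are those containing $+a$ and $-a$ for an atom $a$. Its structural rules are weakening and cut. A logical rule derives $S\cup\{\sigma\}$ from premises $S\cup u$ according to the following table. Semicolons separate premises, and all formulas of a rule may carry a common prefix $\mathrm X^i$.

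| $\sigma$ | $u$ | $\sigma$ | $u$ |
|---|---|---|---|
| $+(\alpha\to\beta)$ | $-\alpha$ ; $+\beta$ | $-(\alpha\to\beta)$ | $+\alpha,-\beta$ |
| $+\neg\alpha$ | $-\alpha$ | $-\neg\alpha$ | $+\alpha$ |
| $+(\alpha\land\beta)$ | $+\alpha,+\beta$ | $-(\alpha\land\beta)$ | $-\alpha$ ; $-\beta$ |
| $+(\alpha\lor\beta)$ | $+\alpha$ ; $+\beta$ | $-(\alpha\lor\beta)$ | $-\alpha,-\beta$ |
| $+\mathrm G\alpha$ | $+\mathrm X^k\alpha$, for any one $k$ | $-\mathrm G\alpha$ | $-\alpha$ ; $-\mathrm X\alpha$ ; $-\mathrm X^2\alpha$ ; … |
| $+\mathrm F\alpha$ | $+\alpha$ ; $+\mathrm X\alpha$ ; $+\mathrm X^2\alpha$ ; … | $-\mathrm F\alpha$ | $-\mathrm X^k\alpha$, for any one $k$ |

$\mathrm{SLT}_\omega$ is the single-succedent version of this calculus, formed as LJ is formed from LK, together with (ex-middle).

The signed formulas $\sigma=+\mathrm X^i\mathrm F\alpha$ and $\sigma=-\mathrm X^i\mathrm G\alpha$ are called *eventualities*. Their *instances* $\sigma_j$ are $+\mathrm X^{i+j}\alpha$ and $-\mathrm X^{i+j}\alpha$, respectively.

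**Definition 2.2 ($\mathrm{NLT}_\omega$).** $\mathrm{NLT}_\omega$ has Gentzen's rules for $\to,\land,\lor$ under a prefix $\mathrm X^i$, and the following rules. The notation $[\alpha]\,\gamma$ stands for a derivation of $\gamma$ in which $\alpha$ is discharged.

$$\frac{\mathrm X^i\neg\alpha\quad \mathrm X^i\alpha}{\gamma}\,(\mathrm{EXP})\qquad
\frac{[\mathrm X^i\neg\alpha]\,\gamma\quad[\mathrm X^i\alpha]\,\gamma}{\gamma}\,(\mathrm{EXM})\qquad
\frac{[\mathrm X^i\alpha]\,\mathrm X^j\neg\gamma\quad[\mathrm X^i\alpha]\,\mathrm X^j\gamma}{\mathrm X^i\neg\alpha}\,(\neg\mathrm I)$$

$$\frac{\{\mathrm X^{i+j}\alpha\}_{j\in\omega}}{\mathrm X^i\mathrm G\alpha}\,(\mathrm{GI})\qquad
\frac{\mathrm X^i\mathrm G\alpha}{\mathrm X^{i+k}\alpha}\,(\mathrm{GE})\qquad
\frac{\mathrm X^{i+k}\alpha}{\mathrm X^i\mathrm F\alpha}\,(\mathrm{FI})\qquad
\frac{\mathrm X^i\mathrm F\alpha\quad\{[\mathrm X^{i+j}\alpha]\,\gamma\}_{j\in\omega}}{\gamma}\,(\mathrm{FE})$$

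We allow vacuous discharge. A derivation *of* $\Gamma\Rightarrow\gamma$ has end-formula $\gamma$ and open assumptions in $\Gamma$. It is *normal* if no major premise of an elimination is the conclusion of an introduction, of ($\lor$E), or of (EXP). Here (EXM) counts as an introduction, and (EXP) as an elimination with major premise $\mathrm X^i\neg\alpha$.

**Definition 2.3.** The *depth* $d$ of a derivation is $0$ at a leaf, $\max_j d_j$ at a finitary inference, and $\sup_j(d_j+1)$ at an infinitary inference, where the $d_j$ are the depths of the immediate subderivations.

For a set $H$ of formulas or signed formulas, $\mathrm{Sub}(H)$ consists of all $\mathrm X^i\alpha$ such that $i\in\omega$ and $\alpha$ is a subformula of a formula in $H$. A derivation of a sequent $H$ is *analytic*, or has the *subformula property*, if each of its formulas is $\varphi$ or $\neg\varphi$ with $\varphi\in\mathrm{Sub}(H)$. It is *weakly analytic* if the principal formulas $\mathrm X^i\mathrm G\alpha$ and $\mathrm X^i\mathrm F\alpha$ of its infinitary inferences lie in $\mathrm{Sub}(H)$.

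Cut-free derivations in $\mathrm{LT}_\omega$ are analytic, and analytic derivations are weakly analytic. Weakening by an arbitrary set of formulas preserves depth.

To treat the three systems together, we introduce an auxiliary notion.

**Definition 2.4.** Let $\Psi=\mathrm{Sub}(\Psi)$. A *local valuation* on $\Psi$ is a map $v:\Psi\to\{0,1\}$ that obeys the classical truth tables under every prefix $\mathrm X^i$ and satisfies

$$v(\mathrm X^i\mathrm G\alpha)\le v(\mathrm X^{i+k}\alpha),\qquad v(\mathrm X^{i+k}\alpha)\le v(\mathrm X^i\mathrm F\alpha)$$

whenever the formulas involved lie in $\Psi$. It *satisfies* $+\varphi$ if $v(\varphi)=1$, and $-\varphi$ if $v(\varphi)=0$.

Every local valuation has a *canonical extension* to all formulas. New atoms and new formulas $\mathrm X^i\mathrm G\alpha$ receive $0$, new formulas $\mathrm X^i\mathrm F\alpha$ receive $1$, and the truth tables determine the rest.

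**Definition 2.5.** A *tableau* for $H$ is a well-founded tree of sequents with root $H$. The children of a node $S$ are sequents $S\cup u_j$ with $u_j$ finite. For some finite $u\subseteq S$, one of the following holds.

1. (Finitary step.) There are finitely many children, possibly none, and every local valuation on all formulas that satisfies $u$ satisfies some $u_j$.
2. (Infinitary step.) $u=\{\sigma\}$ for an eventuality $\sigma$, and $u_j=\{\sigma_j\}$ for $j\in\omega$.

Depth is defined as for derivations.

**Lemma 2.6.** *A derivation of $H$ of depth $\eta$ in any of the three systems yields a tableau for $H$ of depth at most $\eta$. Its infinitary steps have the principal formulas of the infinitary inferences. A cut-free derivation in $\mathrm{LT}_\omega$ yields a tableau within $\mathrm{Sub}(H)$.*

**Proof.** By induction on the derivation, we construct a tableau for every sequent that includes its end-sequent.

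For a sequent rule, $u$ consists of the principal signed formulas, if any, and $u_j$ of the active formulas of the $j$-th premise.

For an assumption $\varphi$ in $\mathrm{NLT}_\omega$, take $u=\{+\varphi,-\varphi\}$ and no children. For a finitary rule with conclusion $\gamma$, take $u=\{-\gamma\}$. Let $u_j$ consist of the $j$-th premise with sign $-$ and the assumption discharged there, if any, with sign $+$. Inspection of the rules gives condition 1.

The rule (GI) is an infinitary step. For (FE), first split into $-\mathrm X^i\mathrm F\alpha$ and $+\mathrm X^i\mathrm F\alpha$. Use the derivation of the major premise on the first branch and an infinitary step on the second. ∎

**Lemma 2.7.** *Suppose that $\Gamma\Rightarrow\gamma$ has a tableau of depth $\eta$ whose formulas lie in $\Phi=\mathrm{Sub}(\Phi)$. Then it has a normal $\mathrm{NLT}_\omega$ derivation of depth at most $\eta$ and a cut-free $\mathrm{SLT}_\omega$ derivation of depth at most $\omega+\eta$. Both contain only members of $\Phi$ and their negations.*

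**Proof.** Read $+\varphi$ as the assumption $\varphi$ and $-\varphi$ as the assumption $\neg\varphi$. By induction on the tableau, we derive every $\beta\in\Phi$ from the assumptions at a node, within the depth of that node.

Consider a finitary step. No local valuation on $\Phi$ satisfies $u$ without satisfying some $u_j$. By compactness of $2^\Phi$, there is a finite $\Theta\subseteq\Phi$ such that every assignment on $\Theta$ disagrees with $u$, satisfies some $u_j$, or violates a condition of Definition 2.4. Apply (EXM), with $i=0$, to all members of $\Theta$. The first kind of case is closed by (EXP), and the second by the induction hypothesis.

In the third kind of case, let $\varphi$ be the compound formula whose condition is violated.

- If $\varphi$ is assumed, its elimination rule and (EXP) give $\beta$.
- If $\neg\varphi$ is assumed, we obtain $\varphi$ by its introduction rule and then apply (EXP). In particular, $\neg\mathrm X^i\alpha$ gives $\mathrm X^i(\alpha\to\alpha')$ by (EXP) and ($\to$I), and gives $\mathrm X^i\neg\alpha$ by ($\neg$I) with $j=0$.

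The temporal conditions require only (GE) and (FI), so these derivations have depth $0$.

An infinitary step for $+\mathrm X^i\mathrm F\alpha$ becomes (FE). For $-\mathrm X^i\mathrm G\alpha$, the induction hypothesis derives $\mathrm X^{i+j}\alpha$ using the extra assumption $\neg\mathrm X^{i+j}\alpha$. Discharge this assumption by (EXM), and apply (GI) and (EXP).

At the root, take $\beta=\gamma$ and discharge $\neg\gamma$ by (EXM). All major premises of eliminations are assumptions, so the derivation is normal.

The same construction works in cut-free $\mathrm{SLT}_\omega$. Left and right rules replace eliminations and introductions, (ex-middle) replaces (EXM), and ($\neg$left) with weakening replaces (EXP). The leaves are sequents $\varphi,\Pi\Rightarrow\varphi$. By induction on $\varphi$, these have analytic cut-free derivations of finite depth. This gives the bound $\omega+\eta$. ∎

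**Theorem 2.8 (Depth-preserving cut elimination and normalization).** *A sequent derivable with depth $\eta$ in $\mathrm{SLT}_\omega$ has a cut-free $\mathrm{SLT}_\omega$ derivation of depth at most $\eta$. A sequent $\Gamma\Rightarrow\gamma$ derivable with depth $\eta$ in any of the three systems has a normal $\mathrm{NLT}_\omega$ derivation of depth at most $\eta$.*

**Proof.** Given the premises $\Gamma\Rightarrow\alpha$ and $\alpha,\Pi\Rightarrow\gamma$ of a cut, obtain $\neg\alpha,\Gamma,\Pi\Rightarrow\gamma$ from the first by ($\neg$left) and weakening. Weaken the second and apply (ex-middle). The second statement follows from Lemmas 2.6 and 2.7. ∎

## 3 Cut elimination and the upper bound

We now bound the depth of analytic derivations. We begin with a rank for closed sets.

Let $\Omega$ be any topological space, and let $\mathcal W$ be a family of subsets with $\Omega\in\mathcal W$. For closed $C$, put

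$$\partial C=\bigcap_{W\in\mathcal W}\overline{C\cap W}.$$

The iterates $\partial^\xi C$ are formed by taking intersections at limits. The *rank* $\mathrm{rk}_{\mathcal W}(C)$ is the least $\xi$ with $\partial^\xi C=\emptyset$, or $\infty$ if there is none.

**Lemma 3.1.** *Let $C,E$ be closed and $U$ open.*

1. *If $W\in\mathcal W$ and $\partial^\xi C\cap U\cap W=\emptyset$, then $\partial^{\xi+1}C\cap U=\emptyset$.*
2. *If $C\cap U\subseteq E$, then $\partial^\xi C\cap U\subseteq\partial^\xi E$.*
3. *Let $\mathcal O$ be a family of open sets and $\kappa\ge1$. If $\mathrm{rk}_{\mathcal W}(C\setminus O)\le\kappa$ for all $O\in\mathcal O$ and $\mathrm{rk}_{\mathcal W\cup\mathcal O}(C)\le\mu$, then $\mathrm{rk}_{\mathcal W}(C)\le\kappa\cdot\mu$.*

**Proof.** Part 1 is immediate. Part 2 follows by induction on $\xi$ from $\overline A\cap U\subseteq\overline{A\cap U}$.

For part 3, let $\partial_*$ be the operation for $\mathcal W\cup\mathcal O$. Take a closed $E\subseteq C$ and $O\in\mathcal O$, and put $U=\Omega\setminus\overline{E\cap O}$. Then $E\cap U\subseteq C\setminus O$, so part 2 gives $\partial^\kappa E\subseteq\overline{E\cap O}$. Since also $\partial^\kappa E\subseteq\partial E$, we have $\partial^\kappa E\subseteq\partial_*E$. Induction on $\xi$ now gives $\partial^{\kappa\cdot\xi}C\subseteq\partial_*^\xi C$. ∎

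Fix a sequent $H$. A set $y$ of signed formulas is *saturated* if, for every instance of a finitary logical rule of $\mathrm{LT}_\omega$ with principal formula in $y$, the active formulas of some premise are in $y$. In particular, $+\mathrm X^i\mathrm G\alpha\in y$ implies $+\mathrm X^{i+k}\alpha\in y$ for every $k$, and dually for F.

Let $\mathrm{At}$ be the set of atoms. From now on, $\Omega$ is the set of pairs $(y,w)$ such that $y\supseteq H$ is saturated and $w\in2^{\mathrm{At}}$ satisfies the signed atoms of $y$. For a finite set $s$ of signed formulas, put

$$\langle s\rangle=\{(y,w)\in\Omega: s\subseteq y\}.$$

The topology of $\Omega$ is generated by these sets and by the sets defined by $w(a)=0$ or by $w(a)=1$. The family $\mathcal W_0$ consists of $\Omega$ and, for each eventuality $\sigma$, the set

$$W_\sigma=(\Omega\setminus\langle\sigma\rangle)\cup\bigcup_j\langle\sigma_j\rangle.$$

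**Lemma 3.2.** *Form $\partial$ with $\mathcal W_0$. If $s$ is finite and $\langle s\rangle\cap\partial^\xi\Omega=\emptyset$, then $H\cup s$ has a cut-free $\mathrm{LT}_\omega$ derivation of depth less than $\omega\cdot(\xi+1)$.*

**Proof.** By induction on $\xi$. Call a finite set $t$ *good* if $H\cup t$ has such a derivation, and suppose that $s$ is not good.

If all premises of a finitary inference are derivable below the bound, so is its conclusion. Enumerate the finitary rule instances, ignoring contexts, with each repeated infinitely often. Starting from $s$, whenever the principal formula is present, add the active formulas of a premise so that the set remains not good. We obtain a saturated $y\supseteq H\cup s$ with no good finite subset.

In particular, $y$ contains no pair $+a,-a$ of signed atoms. Hence $(y,w)\in\langle s\rangle$ for some $w$, and so $\xi>0$.

For every $w\in2^{\mathrm{At}}$, we choose a finite $t_w\subseteq y$, a clopen neighbourhood $U_w$ of $w$, and an ordinal $\xi_w<\xi$. Write $N_w$ for the set of points of $\langle t_w\rangle$ whose second component is in $U_w$.

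- If $w$ fails to satisfy a signed atom of $y$, use this atom to make $N_w$ empty, and put $\xi_w=0$.
- Otherwise, $(y,w)\in\partial^{\xi_w}\Omega\setminus\partial^{\xi_w+1}\Omega$ for some $\xi_w<\xi$. Choose a neighbourhood $N_w$ of $(y,w)$ disjoint from $\partial^{\xi_w}\Omega\cap W$ for some $W\in\mathcal W_0$. Then $(y,w)\notin W$, so $W=W_\sigma$ with $\sigma\in y$. Include $\sigma$ in $t_w$. We have $N_w\cap\langle\sigma_j\rangle\cap\partial^{\xi_w}\Omega=\emptyset$ for all $j$.

Finitely many $U_w$ cover $2^{\mathrm{At}}$. Let $t$ be the union of the corresponding $t_w$, and let $\xi'<\xi$ be the maximum of the corresponding $\xi_w$. Apply backwards to $H\cup t$, one after another, the infinitary rules for the finitely many selected eventualities, retaining principal formulas.

Each resulting premise $H\cup t'$ contains an instance of every selected eventuality. Therefore $\langle t'\rangle\cap\partial^{\xi'}\Omega=\emptyset$. By the induction hypothesis, this premise is cut-free derivable with depth less than $\omega\cdot\xi$. Thus $H\cup t$ is cut-free derivable with depth at most $\omega\cdot\xi+k$ for some finite $k$. So $t$ is good, a contradiction. ∎

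It remains to bound the rank of $\Omega$. For this purpose, we interpret cut formulas by clopen sets.

**Definition 3.3.** An *interpretation* consists of a closed $C\subseteq\Omega$, a family $\mathcal W\supseteq\mathcal W_0$, a domain $\Psi=\mathrm{Sub}(\Psi)\supseteq\mathrm{At}$, and clopen sets $[\varphi]\subseteq\Omega$ for $\varphi\in\Psi$. We put $[+\varphi]=[\varphi]$, $[-\varphi]=\Omega\setminus[\varphi]$, and $[u]=\bigcap_{\sigma\in u}[\sigma]$. We require:

- **(I0)** $[a]=\{(y,w):w(a)=1\}$ for every atom $a$.
- **(I1)** For each $x\in C$, membership of $x$ in the sets $[\varphi]$ defines a local valuation on $\Psi$.
- **(I2)** For each eventuality $\sigma$ over $\Psi$, some $W\in\mathcal W$ satisfies $C\cap W\cap[\sigma]\subseteq\bigcup_j[\sigma_j]$.

The *rank* of the interpretation is $\mathrm{rk}_{\mathcal W}(C)$. An *extension* is an interpretation obtained by possibly shrinking $C$ and enlarging $\mathcal W$ and $\Psi$, while keeping the sets already assigned.

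**Lemma 3.4.** *In an interpretation, if $\sigma$ is a signed formula over $\Psi$ with at most $m$ occurrences of G and F, then $\partial^mC\cap\langle\sigma\rangle\subseteq[\sigma]$.*

**Proof.** By induction on the number of connectives other than X. Atoms are covered by (I0). The propositional cases follow from saturation, the induction hypothesis, and (I1).

In the temporal cases, write $\bar\sigma$ for $\sigma$ with the opposite sign, and let $U=\langle\sigma\rangle\cap[\bar\sigma]$. This set is open. By Lemma 3.1(1), it suffices to find $W\in\mathcal W$ with $\partial^{m-1}C\cap U\cap W=\emptyset$.

If $\sigma$ is an eventuality, take $W=W_\sigma$. A point of the intersection lies in some $\langle\sigma_j\rangle$. It then lies in $[\sigma_j]$ by the induction hypothesis, and in $[\sigma]$ by (I1). This is impossible.

Otherwise $\bar\sigma$ is an eventuality, and we take $W$ from (I2). A point of the intersection lies in $[(\bar\sigma)_j]$ for some $j$. By saturation, its first component contains the opposite of $(\bar\sigma)_j$. This contradicts the induction hypothesis. ∎

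The next lemma is the reason why the complexity of cut formulas does not affect the final bound.

**Lemma 3.5.** *Let $I$ be an interpretation, let $\Theta$ be a finite set of formulas with at most $n$ subformulas outside $\Psi$, and let $\kappa\ge1$. If every extension of $I$ whose domain includes $\Theta$ has rank at most $\kappa$, then $I$ has rank at most $\kappa^{2^n}$.*

**Proof.** By induction on $n$. If $\Theta\subseteq\Psi$, the hypothesis applies to $I$ itself.

Otherwise, let $\varphi$ be a shortest subformula outside $\Psi$. It does not begin with X, and no $\mathrm X^i\varphi$ lies in $\Psi$. Put $\Psi'=\Psi\cup\{\mathrm X^i\varphi:i\in\omega\}$. By the induction hypothesis, every extension of $I$ with domain $\Psi'$ has rank at most $\kappa'=\kappa^{2^{n-1}}$.

If the main connective of $\varphi$ is propositional, define $[\mathrm X^i\varphi]$ by the corresponding Boolean operation. This changes neither $C$ nor $\mathcal W$, and the claim follows.

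Suppose that $\varphi=\mathrm F\alpha$. Put $A_j=[\mathrm X^j\alpha]$ and $O_l=\bigcup_{j\ge l}A_j$. There are two kinds of extension.

- For each $l$, replace $C$ by $C\setminus O_l$ and put $[+\mathrm X^i\varphi]=\bigcup_{i\le j<l}A_j$. Condition (I1) holds because $C\setminus O_l$ misses all $A_j$ with $j\ge l$. Condition (I2) holds for the new formulas with $W=\Omega$.
- Keep $C$, add all the sets $O_l$ to $\mathcal W$, and put $[+\mathrm X^i\varphi]=\Omega$. Condition (I1) is immediate, and (I2) holds for $+\mathrm X^i\varphi$ with $W=O_i$.

All these extensions have rank at most $\kappa'$. By Lemma 3.1(3), $I$ has rank at most $\kappa'\cdot\kappa'=\kappa^{2^n}$.

For $\varphi=\mathrm G\alpha$, take $A_j=[-\mathrm X^j\alpha]$ and define $[-\mathrm X^i\varphi]$ by the same two formulas. ∎

**Lemma 3.6.** *Let $N$ be a node of depth $d$ in a tableau for $H$, and let $s$ be the finite set of signed formulas added on the path to $N$. There is an ordinal $b(N)<\omega^{\omega^{d+1}}$ that bounds the rank of every interpretation in which $s$ is over $\Psi$ and $C\subseteq[s]$.*

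**Proof.** By induction on the tableau. Let $u$ and $u_j$ describe the step at $N$, with children $N_j$. Let $m$ bound the number of occurrences of G and F in each member of $u$, and put

$$\kappa=\max\bigl(m,\ \sup_j b(N_j)\bigr).$$

Choose a finite $\Theta$ such that $u$ and all $u_j$ are over $\mathrm{Sub}(\Theta)$. At an infinitary step, the principal formula alone suffices. Let $n$ be the number of subformulas of $\Theta$.

Consider an interpretation as in the statement whose domain also includes $\Theta$. We have $u\subseteq H\cup s$, and $\langle\sigma\rangle=\Omega$ for $\sigma\in H$. Hence Lemma 3.4 gives

$$\partial^\kappa C\subseteq[u].$$

Replacing $C$ by $C\cap[u_j]$ gives an interpretation of rank at most $b(N_j)$. Hence Lemma 3.1(2) gives

$$\partial^\kappa C\cap[u_j]=\emptyset\quad\text{for all }j.$$

At a finitary step, (I1) and the canonical extension give $C\cap[u]\subseteq\bigcup_j[u_j]$, so $\partial^\kappa C=\emptyset$. At an infinitary step, (I2) gives $W\in\mathcal W$ with $\partial^\kappa C\cap W=\emptyset$, so $\partial^{\kappa+1}C=\emptyset$.

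By Lemma 3.5, we may therefore take

$$b(N)=(\kappa+1)^{2^n}.$$

At a finitary step, $\kappa$ is a maximum of finitely many ordinals below $\omega^{\omega^{d+1}}$. At an infinitary step, all children have depth less than $d$, so $\kappa\le\omega^{\omega^d}$. The ordinals below $\omega^{\omega^{d+1}}$ are closed under successor and multiplication. Thus $b(N)<\omega^{\omega^{d+1}}$ in both cases. ∎

**Theorem 3.7 (Upper bound).** *Suppose that a possibly infinite sequent $H$ is derivable with depth at most $\eta$ in any of the three systems. Then it has a cut-free $\mathrm{LT}_\omega$ derivation of depth less than $\omega^{\omega^{\eta+1}}$. If $H$ is $\Gamma\Rightarrow\gamma$, it also has an analytic cut-free $\mathrm{SLT}_\omega$ derivation and an analytic normal $\mathrm{NLT}_\omega$ derivation below the same bound.*

**Proof.** Take a tableau by Lemma 2.6. Apply Lemma 3.6 at its root to the interpretation with $C=\Omega$, $\mathcal W=\mathcal W_0$, and $\Psi=\mathrm{At}$. We obtain $\partial^b\Omega=\emptyset$ for some $b<\omega^{\omega^{\eta+1}}$.

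Lemma 3.2 gives a cut-free derivation of depth less than $\omega\cdot(b+1)<\omega^{\omega^{\eta+1}}$. The remaining statements follow from Lemmas 2.6 and 2.7. ∎

## 4 Speed-up and the lower bound

Next, we show that Theorem 3.7 is optimal for infinite countable $\eta$. We write $K^{(\xi)}$ for the $\xi$-th Cantor–Bendixson derivative of a space $K$. The following lemma supplies lower bounds.

**Lemma 4.1.** *Let $K$ be a compact metrizable space with $K^{(\rho)}\ne\emptyset$. For $x\in K$, let $v_x$ be a local valuation on $\mathrm{Sub}(H)$ that satisfies every signed formula of $H$. Suppose that:*

1. *each set $\{x:v_x(\varphi)=1\}$ is clopen;*
2. *for each eventuality $\sigma$ over $\mathrm{Sub}(H)$, there are only finitely many $x$ such that $v_x$ satisfies $\sigma$ but none of its instances.*

*Then every weakly analytic derivation of $H$, in any of the three systems, has depth at least $\rho$.*

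**Proof.** Extend each $v_x$ canonically, which preserves condition 1. Take the tableau given by Lemma 2.6. For a node $N$, let $Z(N)$ be the set of $x$ such that $v_x$ satisfies all signed formulas at $N$. Only finitely many of these lie outside $H$, so $Z(N)$ is clopen.

We show by induction on the tableau that $Z(N)\cap K^{(\xi)}\ne\emptyset$ implies $d(N)\ge\xi$. At a finitary step, $Z(N)\subseteq\bigcup_jZ(N_j)$, and the claim follows.

At an infinitary step, let $\xi'<\xi$. The open set $Z(N)$ contains a limit point of $K^{(\xi')}$, so $Z(N)\cap K^{(\xi')}$ is infinite. By condition 2, it meets some $Z(N_j)$. Hence $d(N)\ge\xi'+1$ for every $\xi'<\xi$, as required.

At the root, $Z(N)=K$. ∎

We now construct the example. Fix a countable $\eta$ and $\rho<\omega^{\omega^{\eta+1}}$. Choose a finite $n\ge1$ such that $\rho<\omega^\lambda$, where $\lambda=\omega^\eta\cdot n$.

Let $K$ be the ordinal interval $[0,\omega^\rho]$ with the order topology. It is countable and compact, and $K^{(\rho)}\ne\emptyset=K^{(\rho+1)}$. It has countably many clopen sets. Every open set is the disjoint union of a sequence of clopen sets, some of which may be empty.

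Let $\mathcal B$ be the family of finite unions of sets $U\cap K^{(\mu)}$ with $U$ clopen. This is a countable family of closed sets. It contains $K$ and is closed under iterated derivatives and under intersection with clopen sets.

For $B\in\mathcal B$, let $|B|$ be the least $\mu$ with $B^{(\mu)}=\emptyset$. By compactness, $|B|$ is zero or a successor. Also $|B\cup B'|=\max(|B|,|B'|)$. For each $\xi\le\lambda$, we can therefore choose sets

$$B_{\xi,0}\subseteq B_{\xi,1}\subseteq\cdots$$

in $\mathcal B$ with $|B_{\xi,m}|\le\omega^\xi$, such that every $B\in\mathcal B$ with $|B|\le\omega^\xi$ is included in one of them.

Take variables $f$, $q_B$ for $B\in\mathcal B$, and $r_\xi$ for $\xi\le\lambda$. Fix a bijection $\pi:\omega\times\omega\to\omega$ with $\pi(m,k)\ge m$. Assign a clopen set $\|a\|\subseteq K$ to each atom in these variables, so that:

- $\|\mathrm X^jf\|=\emptyset$ for all $j$;
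- $\bigcup_j\|\mathrm X^jq_B\|=K\setminus B$;
- for each $\xi$ and $m$, the sets $\|\mathrm X^{\pi(m,k)}r_\xi\|$, $k\in\omega$, are disjoint and have union $K\setminus B_{\xi,m}$.

Let $\Sigma$ consist of all formulas

$$a_1\land\dots\land a_k\to b_1\lor\dots\lor b_l\qquad(k,l\ge1)$$

in these atoms such that $\bigcap_i\|a_i\|\subseteq\bigcup_j\|b_j\|$. Put

$$A(B)=\mathrm Fq_B,\qquad D_\xi=\mathrm{GF}r_\xi,\qquad \Gamma=\Sigma\cup\{D_0\}.$$

Informally, $A(B)$ says that a point of $K$ avoids $B$, and $D_\xi$ says that it avoids all $B\in\mathcal B$ with $|B|\le\omega^\xi$.

Write $\Pi\vdash_\mu\varphi$ if $\Sigma,\Pi\Rightarrow\varphi$ has an $\mathrm{SLT}_\omega$ derivation of depth at most $\mu$ without (ex-middle). Cuts are allowed, so finitely many such derivations can be composed within the maximum of their depths.

For atoms $a_1,\dots,a_k$ and a variable $p$ of the construction, we have

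$$\|a_1\|\cap\dots\cap\|a_k\|\subseteq\bigcup_{j\ge i}\|\mathrm X^jp\|\quad\Longrightarrow\quad a_1,\dots,a_k\vdash_0\mathrm X^i\mathrm Fp.\tag{$*$}$$

Indeed, compactness gives a finite subcover, and hence a member of $\Sigma$. The propositional rules and (Fright) complete the derivation.

**Lemma 4.2.** *Let $B,B'\in\mathcal B$ and $\xi\le\lambda$.*

1. *If $B'\subseteq B$, then $A(B)\vdash_1A(B')$.*
2. *$A(B_{\xi,m})\vdash_1\mathrm X^m\mathrm Fr_\xi$.*
3. *If $|B|\le\omega^\xi$, then $D_\xi\vdash_2A(B)$.*
4. *If $|B|\le\omega^\xi\cdot k$ for a finite $k$, then $D_\xi\vdash_3A(B)$.*
5. *If $\xi+\omega^\zeta\le\lambda$, then $D_\xi\vdash_{4+\zeta}D_{\xi+\omega^\zeta}$.*

**Proof.** Parts 1 and 2 follow from (Fleft) and $(*)$.

*Part 3.* By part 1, it suffices to treat $B=B_{\xi,m}$. For $m=0$, use (Gleft), (Fleft), and $(*)$, since every $\|\mathrm X^jr_\xi\|$ misses $B_{\xi,0}$. The other cases follow by cuts from

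$$A(B_{\xi,m}),\ D_\xi\vdash_2A(B_{\xi,m+1}).$$

To derive this, apply (Fleft) to $A(B_{\xi,m})$. In each premise we have an atom $a$ such that $\|a\|$ misses $B_{\xi,l}$ for every $l\le m$. By compactness and disjointness, $\|a\|$ meets only finitely many sets $\|\mathrm X^{\pi(l,k)}r_\xi\|$ with $l\le m$. Hence there is $i$ such that

$$\|a\|\cap\|\mathrm X^jr_\xi\|\subseteq K\setminus B_{\xi,m+1}\qquad(j\ge i).$$

Apply (Gleft) to obtain the assumption $\mathrm X^i\mathrm Fr_\xi$, and then apply (Fleft) and $(*)$.

*Part 4.* By induction on $k$. The case $k\le1$ is part 3. For $k>1$, put $B'=B^{(\omega^\xi)}$. Then $|B'|\le\omega^\xi\cdot(k-1)$, so $D_\xi\vdash_3A(B')$. By cut, it remains to show

$$A(B'),\ D_\xi\vdash_3A(B).$$

Apply (Fleft) to $A(B')$. In each premise we have an atom $a$ with $\|a\|\cap B'=\emptyset$. Thus $E=B\cap\|a\|$ satisfies $|E|\le\omega^\xi$, and part 3 gives $D_\xi\vdash_2A(E)$. Also $a,A(E)\vdash_1A(B)$ by (Fleft) and $(*)$. A cut gives the premise with depth at most $2$.

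*Part 5.* By induction on $\zeta$, simultaneously for all $\xi$. Put $\xi^*=\xi+\omega^\zeta$. By (Gright) and part 2, it suffices to derive $A(B)$ from $D_\xi$ with depth less than $4+\zeta$ for each $B=B_{\xi^*,m}$. Since $|B|$ is not a limit, $|B|<\omega^{\xi^*}$.

If $\zeta=0$, part 4 applies. If $\zeta>0$, then $|B|\le\omega^{\xi'}$ for some $\xi'=\xi+\omega^{\zeta'}\cdot k$ with $\zeta'<\zeta$ and finite $k\ge1$. Composing $k$ instances of the induction hypothesis gives $D_\xi\vdash_{4+\zeta'}D_{\xi'}$. Part 3 then gives $D_\xi\vdash_{4+\zeta'}A(B)$. ∎

**Theorem 4.3 (Lower bound).** *Let $\eta$ be countable and $\rho<\omega^{\omega^{\eta+1}}$. There are an infinite set $\Gamma$ and a variable $f$ with the following properties.*

1. *Exactly one member of $\Gamma$ contains G or F, and it has the form $\mathrm{GF}r$.*
2. *$\Gamma\Rightarrow f$ has derivations of depth at most $4+\eta$ in $\mathrm{LT}_\omega$ and in cut-free $\mathrm{SLT}_\omega$, and a normal derivation of depth at most $4+\eta$ in $\mathrm{NLT}_\omega$.*
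3. *Every weakly analytic derivation of $\Gamma\Rightarrow f$, in any of the three systems, has depth at least $\rho$.*

**Proof.** Take $\Gamma$ and $f$ as above. Statement 1 holds by construction.

Composing $n$ instances of Lemma 4.2(5) gives $D_0\vdash_{4+\eta}D_\lambda$. Since $|K|=\rho+1\le\omega^\lambda$, we have $D_\lambda\vdash_2A(K)$. All formulas $\mathrm X^jq_K\to f$ belong to $\Sigma$, so $A(K)\vdash_1f$. Therefore $D_0\vdash_{4+\eta}f$. Inserting weakenings makes this an $\mathrm{LT}_\omega$ derivation, and Theorem 2.8 gives the rest of statement 2.

For statement 3, let $v_x$ make an atom $a$ true exactly when $x\in\|a\|$. Let it make all formulas $\mathrm X^i\mathrm Fr_0$ and $\mathrm X^i\mathrm{GF}r_0$ true. These are the only members of $\mathrm{Sub}(\Gamma\cup\{f\})$ containing G or F. We obtain local valuations that make $\Gamma$ true and $f$ false, with clopen truth sets.

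No $v_x$ satisfies $-\mathrm X^i\mathrm{GF}r_0$. Moreover, $v_x$ satisfies an instance of $+\mathrm X^i\mathrm Fr_0$ whenever $x\notin B_{0,i}$. The set $B_{0,i}$ is compact and discrete, hence finite. Lemma 4.1 now applies. ∎

**Theorem 4.4 (Exact bound).** *Let $\eta$ be infinite and countable, and consider the possibly infinite sequents $\Gamma\Rightarrow\gamma$ derivable with depth at most $\eta$ in one of the three systems. The supremum of the least depths of their analytic derivations in that system is*

$$\omega^{\omega^{\eta+1}},$$

*and it is not attained. The same holds for cut-free derivations in $\mathrm{LT}_\omega$.*

**Proof.** By Theorems 3.7 and 4.3, since $4+\eta=\eta$. ∎

**Remark 4.5.** Induction on derivations shows that the ordinary ordinal height $h$ satisfies $d\le h<\omega\cdot(d+1)$. Theorem 3.7 therefore also holds with height in place of depth. If $\lambda>0$ is countable and $\omega\cdot\lambda=\lambda$, then the least cut-free $\mathrm{LT}_\omega$ heights of the possibly infinite sequents derivable with height less than $\lambda$ have supremum exactly $\omega^{\omega^\lambda}$.

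## 5 Finite assumption sets

For finite $\Gamma$, the least analytic depth in $\mathrm{NLT}_\omega$ is finite, but no finite bound depends on the original depth alone. The first part of the next proposition is an application of the standard method of type elimination [12].

**Proposition 5.1.**

1. *If $\Gamma\Rightarrow\gamma$ is finite, derivable, and has $n$ subformulas, then it has an analytic normal $\mathrm{NLT}_\omega$ derivation of depth at most $2^n+1$.*
2. *For each $n\ge1$, there is a finite sequent of size $O(n^2)$ that has a normal derivation of depth at most $3$, and whose weakly analytic derivations have depth at least $2^n-1$.*

**Proof.** *Part 1.* A *type* is an assignment $\tau$ to the $n$ subformulas that obeys the truth tables. A *successor* of $\tau$ is a type $\tau'$ such that, for the relevant subformulas,

$$\tau(\mathrm X\alpha)=\tau'(\alpha),\quad \tau(\mathrm F\alpha)=\max(\tau(\alpha),\tau'(\mathrm F\alpha)),\quad \tau(\mathrm G\alpha)=\min(\tau(\alpha),\tau'(\mathrm G\alpha)).$$

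A sequent *has $\tau$ at $i$* if it contains each $\mathrm X^i\varphi$ with the sign prescribed by $\tau(\varphi)$. If its types at $i$ and $i+1$ violate one of the equations, it has a tableau of depth at most $1$. Indeed, either the conditions of Definition 2.4 already fail, or they fail after adding any instance of the eventuality involved.

Delete types one at a time. A type may be deleted if it has no remaining successor. It may also be deleted if one of its eventualities is fulfilled on no finite successor path that starts from it and passes through remaining types.

By induction on $k$, a sequent having the $k$-th deleted type at some $i$ has a tableau of depth at most $k+1$. In the first case of deletion, split on the type at $i+1$. In the second, apply the infinitary step for the eventuality and, in its $j$-th child, split on the types at $i,\dots,i+j$. Every resulting case contains a local contradiction, a violation of the successor equations, or an earlier deleted type.

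When deletion stops, each remaining type starts an infinite path on which all eventualities are fulfilled. To construct it, fulfil them in turn, noting that unfulfilled ones persist. By induction on formulas, this path defines an ordinary LTL model realizing the type. By soundness, no remaining type makes $\Gamma$ true and $\gamma$ false.

Splitting on the type at $0$ therefore gives a tableau within $\mathrm{Sub}(\Gamma\cup\{\gamma\})$ of depth at most $2^n+1$. Apply Lemma 2.7.

*Part 2.* Use $n$ variables as a binary counter. Let $\varphi_n$ say that its next value is its present value plus $1$ if $r$ holds, and its present value otherwise, with overflow forbidden. This can be written in size $O(n^2)$ without G and F. Put $\Gamma_n=\{\mathrm G\varphi_n,\mathrm{GF}r\}$, and let $f$ be a new variable.

Let $c_k$ be a propositional formula saying that the counter is at least $k$. The sequent $\Gamma_n,\mathrm{GF}c_k\Rightarrow\mathrm{GF}c_{k+1}$ is derivable with depth $3$ in $\mathrm{LT}_\omega$. In the $i$-th premise of (Gright), use (Gleft) and (Fleft) twice to obtain assumptions $\mathrm X^jc_k$ and $\mathrm X^lr$ with $i\le j\le l$. Finitely many instances of $\mathrm G\varphi_n$ then give $\mathrm X^{l+1}c_{k+1}$ propositionally, and (Fright) applies.

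The sequents $\Rightarrow\mathrm{GF}c_0$ and $\mathrm{GF}c_{2^n}\Rightarrow f$ have depth $1$. Cuts and Theorem 2.8 give the required normal derivation of $\Gamma_n\Rightarrow f$.

For the lower bound, let $K\subseteq2^\omega$ consist of the sequences with fewer than $2^n$ ones. Then $K^{(2^n-1)}=\{0^\omega\}$. Let $v_x$ read $r$ from $x$, and let the counter at time $j$ count the ones before $j$. Make all $\mathrm X^jf$ false and all shifts of $\mathrm G\varphi_n$, $\mathrm{GF}r$, and $\mathrm Fr$ true. For each $i$, only finitely many $x$ have no one at or after $i$. Lemma 4.1 applies. ∎

## 6 Concluding remarks

The cut-free and normal derivations of Kamide and Negri can be obtained without increasing depth. With infinite assumption sets and infinite countable depth, requiring the subformula property costs exactly two ordinal exponentials. The full cost already arises when only the infinitary rules are restricted to subformulas. These results concern the existence of derivations, and make no claim about reduction sequences.

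The derivation constructed in Section 4 does not use (ex-middle). Hence the lower bound also holds for cut elimination in the intuitionistic calculus obtained by omitting that rule. Our upper bound uses classical case distinctions, and we do not know whether a fixed number of exponentials suffices there. The exact bound for finite $\eta$ also remains open.
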